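# Root-n mean dimension reduction with many discrete Markov predictors: logarithmically many directions are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

When all $p$ predictors are discrete, the index space of a multiple index model is in general not identified. This article shows that the ambiguity is confined to a few directions. We assume that the link is bounded and nondegenerate with a Hölder continuous gradient, and that no predictor carries more than a small constant share of the indices. The predictors form a bounded, weakly dependent Markov random field of known law, or an unknown finite-state Markov chain with transition probabilities bounded away from zero. For any fixed structural dimension and every $q$, we estimate a subspace of dimension at most $q$ that contains the index space up to an error $O_p(\sqrt{p/n}+e^{-cq})$. Hence of order $\log(n/p)$ directions give the parametric rate, uniformly over all such index matrices. For independent binary predictors, of order $\min\{p,\log(n/p)\}$ directions are necessary. If the gradient is merely bounded, even $p/8$ directions do not give uniform consistency. A companion result treats strongly monotone single index models under an arbitrary nondegenerate sub-Gaussian design, with a logarithmic loss in the error.

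Keywords and phrases: Categorical predictors, Central mean subspace, Multiple index models, Partial identification, Structural dimension, Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction (Li [18], Cook [4]) replaces a predictor vector $X\in\mathbb R^p$ by a few linear combinations that retain its information about a response $Y$. When only the conditional mean is of interest, Cook and Li [5] consider the model

$$E\{Y|X\}=g(B^TX),\tag{1}$$

where $B\in\mathbb R^{p\times d}$ and the link $g$ are unknown. We call the column space $\mathcal S(B)$ an index space. If there is a smallest one, it is the central mean subspace, and its dimension is the structural dimension. Available estimators include ordinary least squares (Li and Duan [19]), minimum average variance estimation (Xia et al. [25]), structure adaptation (Hristache et al. [12], Dalalyan et al. [7]), semiparametric estimating equations (Ma and Zhu [20]) and smoothed gradient outer products (Yuan et al. [26]).

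The root-n theory of these methods requires either a linearity condition or predictors that fill a continuous region. Linearity holds approximately for most $B$ when $p$ is large (Hall and Li [10], Steinberger and Leeb [23]), but the approximation error does not decrease with $n$. The bounds of Ai et al. [1] and Goldstein and Wei [9] admit discrete predictors, and they too contain a term that does not decrease with $n$. The obstacle is one of identification (Bierens and Hartog [2]). Ichimura [13] and Horowitz and Härdle [11] avoid it by requiring a continuous predictor. Komarova [16] works with bounds on the coefficients of a binary choice model.

Building on Sheng and Yin [22], Zhang et al. [27] proposed to maximize the martingale difference divergence. Their aim was a model-free root-n estimator that works with many discrete or categorical predictors, together with a consistent choice of its dimension. Their theory assumes that the projections of $X$ on the index space and on its complement are independent. For mutually independent discrete predictors, the Darmois–Skitovich theorem allows this only when the index space is spanned by coordinate axes. What can be achieved for other index spaces is therefore left open.

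This article answers the question for smooth nondegenerate links, index matrices with small rows, and bounded Markov predictors whose law is known or can be estimated. The precise conditions are in Section 2.1. Root-n accuracy is attainable for every such index matrix, provided that the estimator has more than $d$ directions. The error due to non-identification decays exponentially in the number of directions, with constants free of $p$. For binary predictors we show that it cannot decay faster than exponentially. Thus the structural dimension can be estimated consistently, but the working dimension needed for root-n accuracy is of order $\log(n/p)$, as long as this is small compared with $p$. We are not aware of an earlier root-n guarantee that covers purely discrete predictors and all index matrices with small rows.

Two observations drive the proof. First, a linear regression within strata, followed by a subdivision of the strata, halves the within-stratum variation of the indices and adds only a bounded amount of entropy. Second, a stratification of entropy $H$ can remove most of the variance from only $O(H)$ directions. The indices must therefore lie close to those directions. The argument never estimates $B$ itself accurately, which is why it survives the lack of identification.

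The second observation is the level-one inequality behind Chang's lemma (Chang [3], Impagliazzo et al. [14]). The first resembles the feedback code of Schalkwijk and Kailath [21], the regression graphs of Kalai [15], and the iterative subspace approximation of Diakonikolas et al. [8] for normal predictors. Estimating a subspace that contains the target also appears, for a different purpose, in Cook et al. [6].

Section 2 gives the identification result, the estimator and its error bound. Section 3 treats the choice of dimension and the lower bounds. Section 4 considers single index models without Markov structure, and Section 5 concludes. The Appendix contains all proofs.

## 2. METHODOLOGY

### 2.1 A brief review of the identification problem

If $X$ has finite support, then $b^TX$ determines $X$ for almost every $b\in\mathbb R^p$. Almost every line is then an index space, so model (1) has content only when the link is restricted. We use the following classes.

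Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. Fix $d\ge1$, $L,\lambda>0$ and $\gamma\in(0,1]$. Let $\mathcal H_d$ be the set of continuously differentiable functions on $\mathbb R^d$ with

$$|g|\le L,\qquad\|\nabla g\|\le L,\qquad\|\nabla g(u)-\nabla g(v)\|\le L\|u-v\|^\gamma.\tag{2}$$

Let $\mathcal G$ consist of the $g\in\mathcal H_d$ that vary in every direction, in the sense that

$$E\{\nabla g(N)\nabla g(N)^T\}\ge\lambda I_d,\qquad N\sim N(0,I_d).\tag{3}$$

No monotonicity is assumed.

The coordinates of $X$ are grouped into factors $X_1,\dots,X_m$. A factor may be a single predictor or the vector of dummy variables of a categorical predictor. For a matrix $A$ with $p$ rows, $A_j$ and $A_I$ denote the rows belonging to factor $j$ and to a set $I$ of factors. Put

$$\mathcal B_d(\mu)=\{B\in\mathbb R^{p\times d}:B^TB=I_d,\ \max_j\|B_j\|_F\le\mu\}.$$

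We will need $\mu$ to be a small constant. This is the sense in which there are many predictors.

Let $Q$ be a distribution on $\mathbb R^p$, and let the factors be the vertices of a graph. A set of factors is *stable* if no two of them are adjacent. For a fixed integer $K\ge3$, we assume the following under $Q$.

**(C1)** The degrees of the graph are at most $K$. The factors in any stable set are conditionally independent given all other factors.

**(C2)** Each factor has at most $K$ coordinates, $\|X_j\|\le K$, and $\mathrm{Cov}(X_j|X_l,\ l\ne j)\ge K^{-1}I$.

**(C3)** $E_QX=0$, and $E_Q(v^TX)^4\le K$ for every unit vector $v$.

Condition (C1) follows from the global Markov property. Independent factors correspond to the empty graph. The factors may be discrete, continuous or mixed.

These restrictions do not identify $\mathcal S(B)$, as Theorem 2 will show. We therefore measure how nearly a subspace $\mathcal S$, of any dimension, contains it:

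$$\mathrm{gap}(B,\mathcal S)=\|(I-P_{\mathcal S})B\|,$$

where $P_{\mathcal S}$ is the orthogonal projection. When $\dim\mathcal S=d$, this is the usual distance $\|P_{\mathcal S}-P_{\mathcal S(B)}\|$. In any dimension it controls the loss from the reduction, since

$$E_Q\{g(B^TX)-g(B^TP_{\mathcal S}X)\}^2\le dL^2\sqrt K\,\mathrm{gap}(B,\mathcal S)^2.\tag{4}$$

### 2.2 Estimating a subspace that contains the index space

The first result replaces the existence of the central mean subspace. All admissible index spaces of one regression function lie exponentially close to a common subspace.

**Proposition 1.** *There are $\mu_0,c,C>0$, depending only on $d,K,L,\gamma,\lambda$, with the following property. Let $Q$ satisfy (C1)–(C3), let $f$ be a function on $\mathbb R^p$, and let $q\ge1$. Then there is a subspace $\mathcal S_q$ of dimension at most $q$ such that*

$$\mathrm{gap}(B,\mathcal S_q)\le Ce^{-cq}$$

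*for every $B\in\mathcal B_d(\mu_0)$ for which $f(X)=g(B^TX)$ holds $Q$-almost surely with some $g\in\mathcal G$.*

We now estimate such a subspace from $n$ independent observations of $(X,Y)$. The procedure uses $Q$ as a working law for $X$. Write $\delta=\sqrt{p/n}$. The constants $R,r,\theta,\epsilon_0,C_0$ are fixed in the Appendix, and all inverses are Moore–Penrose inverses.

**Step 1: an initial fit.** On half of the sample, compute the least squares fit $h(A^TX)$ over $A\in\mathcal B_d(\mu_0)$ and $h\in\mathcal H_d$.

**Step 2: a vector response.** Partition the factors into a bounded number of stable sets $I$, called pieces. We require that the rows of $A$ in $I$ or adjacent to $I$ have total squared norm at most $\theta$. For each piece choose a set $I'$, disjoint from $I$, such that

$$I\cup I'\text{ is stable},\qquad A_{I'}^TA_{I'}\ge(4K)^{-1}I_d.\tag{5}$$

Lemma 1 shows that these choices are possible.

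Fix a piece. Let $\mathcal R$ be the $\sigma$-field of the factors outside $I\cup I'$, and let $X^\circ=E_Q\{X|\mathcal R\}$. Write

$$X=X^\circ+\xi+\xi',\qquad X^*=X^\circ+\xi,$$

where $\xi$ and $\xi'$ are supported on $I$ and $I'$. Define

$$U=A^T(X^\circ+\xi'),\qquad J=E_Q\{\nabla h(U)\nabla h(U)^T|\mathcal R\},$$

$$\psi=J^{-1}\nabla h(U)\,1\{\|A^TX^\circ\|\le R\}.$$

After averaging over $\xi'$, the vector response $Y\psi$ depends on the factors in $I$ only through $B^T\xi$. Locally its derivative is close to the identity.

**Step 3: stratify and regress.** Put $\epsilon_k=2^{-k}\epsilon_0$, and let $\kappa$ be the largest $k$ with $\epsilon_k\ge C_0\delta$. Let $[u]_k$ be the point of the grid $\{\epsilon_k/(4\sqrt d)\}\mathbb Z^d$ nearest to $u$, so that $\|u-[u]_k\|\le\epsilon_k/8$. Set $\mathcal L_{-1}=\mathcal S(A)$. For each piece, start from

$$\Omega_0=\{\|A^TX^\circ\|\le R,\ \|A^T\xi\|\le r\},\qquad\mathcal F_0=\mathcal R\vee\sigma(\Omega_0,[A^T\xi]_0).$$

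At stage $k=0,\dots,\kappa$, compute for each piece the within-stratum residual and its covariance:

$$\tilde\xi_k=(\xi-E_Q\{\xi|\mathcal F_k\})1_{\Omega_k},\qquad\Gamma_k=E_Q\{\tilde\xi_k\tilde\xi_k^T\},\qquad W_k=\Gamma_k^{-1/2}\tilde\xi_k.$$

Within the coordinates of $I$, take the eigenvectors of $\Gamma_k$ with eigenvalues below $1/(4K)$. Let $\mathcal L_k$ be the span of these eigenvectors over all pieces.

If $k<\kappa$, take $n_k=\lfloor n/\{4(\kappa-k)^2\}\rfloor$ unused observations; these numbers sum to less than $n/2$. For each piece compute

$$\widehat M_k=\frac1{n_k}\sum_iW_{k,i}\,Y_i\psi_i^T\,1\{\|W_{k,i}\|^2\le n\}.\tag{6}$$

Then trim the design and subdivide the strata by the fitted values:

$$\Omega_{k+1}=\Omega_k\cap\{\|P_{\mathcal L_{k-1}+\mathcal L_k}X^*\|^2\le1/\epsilon_k\},\qquad\mathcal F_{k+1}=\mathcal F_k\vee\sigma(\Omega_{k+1},[\widehat M_k^TW_k]_k).\tag{7}$$

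The estimator $\widehat{\mathcal S}_q$ is the last of $\mathcal L_0,\dots,\mathcal L_\kappa$ whose dimension is at most $q$. It is $\{0\}$ if there is none.

**Theorem 1.** *Let $Q$ satisfy (C1)–(C3), and suppose that the law $P_X$ of the predictors satisfies*

$$\chi^2(P_X\|Q):=E_Q(dP_X/dQ-1)^2\le Mp/n.$$

*Assume (1) with $B\in\mathcal B_d(\mu_0)$, $g\in\mathcal G$ and $\mathrm{Var}(Y|X)\le K$. For each $\alpha\in(0,1)$ there are $C_0$ and $C$ such that, with probability at least $1-\alpha$,*

$$\mathrm{gap}(B,\widehat{\mathcal S}_q)\le C\left(\sqrt{p/n}+e^{-cq}\right)\quad\text{for all }q\ge1.\tag{8}$$

*The constants $\mu_0$ and $c$ depend only on $d,K,L,\gamma,\lambda$. The constants $C_0$ and $C$ depend also on $M$ and $\alpha$.*

Taking $q\ge(2c)^{-1}\log(n/p)$ gives the rate $\sqrt{p/n}$ with no logarithmic loss. By (4), the reduction then costs $O_p(p/n)$ in mean squared error under $Q$. The errors may be heteroscedastic, and the smoothness required of the link does not grow with $d$.

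In a randomized experiment one can take $Q=P_X$. In the following case $Q$ can be estimated from the data.

**Corollary 1.** *Suppose that each factor takes values in a known set of at most $K$ points of norm at most $K$, on which the uniform law has covariance at least $K^{-1}I$. Let $X_1,\dots,X_m$ be a possibly inhomogeneous Markov chain of order at most $K$, with unknown initial and transition probabilities that are at least $1/K$. Assume $E\{Y|X\}=g(B^T(X-EX))$ with $g\in\mathcal G$, $\mathrm{Var}(Y|X)\le K$ and $B\in\mathcal B_d(\mu_0)$, for a possibly smaller $\mu_0$. Then an estimator based on the data alone satisfies (8), with new constants, with probability at least $1-\alpha$.*

The corollary includes independent categorical predictors whose unknown level probabilities are at least $1/K$.

## 3. THE STRUCTURAL DIMENSION AND THE WORKING DIMENSION

Section 2 treats $d$ as known. Given a fixed upper bound $\bar d\ge d$, it can be estimated by a penalized criterion. Let $\mathrm{RSS}(d')$ be the smallest mean squared residual of $h(A^TX)$ over $A\in\mathcal B_{d'}(\mu_0)$ and $h\in\mathcal H_{d'}$. Put

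$$\hat d=\underset{1\le d'\le\bar d}{\arg\min}\ \{\mathrm{RSS}(d')+\tau d'\}.$$

**Proposition 2.** *Under the conditions of Theorem 1, for every sufficiently small fixed $\tau>0$, $P\{\hat d=d\}\to1$ uniformly as $n/p\to\infty$.*

It is customary to report $\hat d$ directions. The next theorem shows that this is too few.

Let $X$ be uniform on $\{-1,1\}^p$, and let $Y-g(B^TX)$ be standard normal and independent of $X$. Consider all estimators $\widehat{\mathcal S}$ of dimension at most $q$. Define $\rho^*(q)$ as the infimum of the $\rho$ for which one of them satisfies

$$P\{\mathrm{gap}(B,\widehat{\mathcal S})\le\rho\}\ge0.9\quad\text{for all }B\in\mathcal B_d(\mu),\ g\in\mathcal G.$$

We assume that some smooth compactly supported $g_0$ satisfies (2) and (3) with $(L/4,2\lambda)$ in place of $(L,\lambda)$. This holds whenever $\lambda/L^2$ is small enough.

**Theorem 2.** *Let $\mu$ be sufficiently small, $n\ge p\ge4d/\mu^2$ and $1\le q\le p/8$. The following hold with constants free of $n,p,q,\mu$.*

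*(i) We have*

$$c\left(\sqrt{p/n}+\mu^2e^{-Cq}\right)\le\rho^*(q)\le C\left(\sqrt{p/n}+e^{-cq}\right).$$

*(ii) Fix an integer $s\ge2$, and require in addition that the derivatives of the links up to order $s$ be bounded by a sufficiently large constant. Then the lower bound holds with $\mu^s$ in place of $\mu^2$ and with constants depending on $s$.*

*(iii) If the Hölder condition in (2) is dropped, then $\rho^*(q)\ge c\mu$.*

For fixed $\mu$ and $n/p\to\infty$, part (i) shows that the rate $\sqrt{p/n}$ requires of order $\min\{p,\log(n/p)\}$ directions. It also shows that using up to $p/8$ directions cannot improve this rate. By (ii), no finite amount of extra smoothness changes the conclusion. By (iii), a bound on the gradient alone is not enough for Theorem 1.

## 4. SINGLE INDEX MODELS WITHOUT MARKOV STRUCTURE

For a strongly monotone single index model, no Markov property, working law or bound on the individual coefficients is needed.

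Let $D=\lceil n/p\rceil$, and let $x_1,\dots,x_n$ be the observed predictor vectors. For $a\in\mathbb R^p$, slice the sample according to $\lfloor a^T(x_i-\bar x)/\delta\rfloor$, truncated to $[-D,D]$. Let $\widetilde X_a$ be the $n\times p$ design matrix centered within slices, and let $H_a$ be the projection onto its column space. Choose $\hat a$ to minimize $\|H_a(Y_1,\dots,Y_n)^T\|$. Let $\widehat{\mathcal S}$ be spanned by the eigenvectors of $n^{-1}\widetilde X_{\hat a}^T\widetilde X_{\hat a}$ with eigenvalues below $1/(4K)$.

**Theorem 3.** *Let $Y=g(\beta^TX)+\varepsilon$, where $\|\beta\|=1$ and all difference quotients of $g$ lie in $[1/L,L]$. Assume that $\mathrm{Cov}(X)\ge K^{-1}I$, $Ee^{v^T(X-EX)}\le e^{K\|v\|^2}$ and $E\{e^{t\varepsilon}|X\}\le e^{Kt^2}$ for all $v,t$. There is $C=C(K,L,\alpha)$ such that, for $n\ge Cp$, with probability at least $1-\alpha$,*

$$\dim\widehat{\mathcal S}\le C\log(n/p),\qquad\mathrm{gap}(\beta,\widehat{\mathcal S})\le C\sqrt{p\log(n/p)/n}.$$

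## 5. CONCLUSIONS

Under the conditions of Theorem 1, discrete predictors may prevent identification of the index space, but they do not prevent root-n dimension reduction. A subspace of dimension $O(\log(n/p))$ suffices, and this order is sharp for binary predictors when it is small compared with $p$.

The results are theoretical, and we have not studied the estimators numerically. Some constants come from compactness arguments, the initial fit is a nonconvex problem, and the constants in the two exponents of Theorem 2(i) do not match. We do not know whether Theorem 1 holds for $d\ge2$ without conditional independence among the predictors.

## APPENDIX

Write $f(x)=g(B^Tx)$ and $\|F\|_Q=(E_Q\|F\|^2)^{1/2}$. The classes $\mathcal H_d$ and $\mathcal G$ are invariant under orthogonal maps, and are compact under locally uniform convergence of functions and gradients. Under the conditions of Theorem 1, the Cauchy–Schwarz inequality gives

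$$|E_PF-E_QF|\le\sqrt M\,\delta\,\|F\|_Q\tag{A.1}$$

for every real function $F$ of $X$. We begin with five lemmas.

**Lemma 1.** *(i) Let $\Lambda$ be a matrix with $p$ rows, $\|\Lambda\|_F^2\le2d$ and $\max_j\|\Lambda_j\|_F\le2\mu$. Every set $S$ of factors has a stable subset $I$ with*

$$\Lambda_I^T\Lambda_I\ge(K+1)^{-1}\Lambda_S^T\Lambda_S-C\mu\,\mathrm{Id}.$$

*(ii) If $\theta\le1/4$ and $\mu_0$ is small enough, Step 2 can be carried out with at most $(K+1)(1+2d/\theta)$ pieces.*

*Proof.* (i) Give the factors independent uniform labels. Put $j\in S$ in $I$ if its label is smaller than those of all its neighbors. The set $I$ is stable and contains each $j\in S$ with probability at least $1/(K+1)$. Inclusions at graph distance greater than two are independent. Hence

$$E\|\Lambda_I^T\Lambda_I-E\Lambda_I^T\Lambda_I\|_F^2\le C\sum_j\|\Lambda_j\|_F^4\le C\mu^2,$$

and some realization has the stated property.

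(ii) Give factor $j$ the weight $\sum_l\|A_l\|_F^2$, where $l$ runs over $j$ and its neighbors. Each weight is at most $(K+1)\mu_0^2\le\theta/2$, and their sum is at most $(K+1)d$. Color the graph properly with $K+1$ colors. Cut each color class into pieces of weight at most $\theta$, all but one of which have weight at least $\theta/2$. This gives the bound on the number of pieces.

For a piece $I$, let $S$ be the set of factors neither in nor adjacent to $I$. Then $A_S^TA_S\ge(3/4)I_d$, and (i) gives $I'\subset S$ satisfying (5). □

**Lemma 2.** *For every $\eta>0$ there is $\zeta>0$ with the following property. Let $d'\le d$, $B\in\mathcal B_d(\zeta)$, $A\in\mathcal B_{d'}(\zeta)$, $g\in\mathcal G$ and $h\in\mathcal H_{d'}$. If $\|g(B^TX)-h(A^TX)\|_Q^2\le\zeta$, then $d'=d$, and for some orthogonal matrix $O$,*

$$\|A-BO\|_F\le\eta,\qquad\sup_{\|u\|\le1/\eta}\|\nabla h(u)-\nabla(g\circ O)(u)\|\le\eta.\tag{A.2}$$

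*Proof.* Suppose there is a sequence of counterexamples with $\zeta\to0$, along which $p$ and $Q$ may vary. Pass to a subsequence on which $d'$ is constant, $g\to g_\infty\in\mathcal G$, $h\to h_\infty$ and $B^TA\to O$. With $\Lambda=(B,A)$,

$$\Lambda^T\Lambda\to\Theta=\begin{pmatrix}I_d&O\\O^T&I_{d'}\end{pmatrix}.$$

Take $I$ from Lemma 1(i), with $S$ the set of all factors, and let $\nu=E_Q\{\Lambda^TX|X_{I^c}\}$. If $\Pi$ is the projection onto $\ker\Theta$, then (C3) gives $\|\nu\|_Q\le C$ and $\|\Pi\nu\|_Q\le C\|\Lambda\Pi\|_F\to0$. By Markov's inequality, we can fix values of $X_{I^c}$ along the sequence such that $\nu$ is bounded, $\Pi\nu\to0$, and the conditional mean of $\{g(B^TX)-h(A^TX)\}^2$ tends to zero.

Given these values, $\Lambda^TX-\nu$ is a sum of independent centered vectors of norm $O(\zeta)$. By (C2), its covariance lies between $K^{-1}\Lambda_I^T\Lambda_I$ and $K^2\Lambda^T\Lambda$. Along a further subsequence, the central limit theorem shows that $\Lambda^TX$ converges to a normal law whose support is exactly the range of $\Theta$. By continuity, $g_\infty(u)=h_\infty(u')$ for all $(u,u')$ in that range.

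The range contains $(u,O^Tu)$ and $((I_d-OO^T)v,0)$ for all $u,v\in\mathbb R^d$. Therefore

$$g_\infty(u+(I_d-OO^T)v)=h_\infty(O^Tu)\quad\text{for all }u,v.$$

By (3), $g_\infty$ is not constant along any direction, so $OO^T=I_d$. It follows that $d'=d$, $\|A-BO\|_F\to0$ and $h_\infty=g_\infty\circ O$. This is a contradiction. □

**Lemma 3.** *Under the conditions of Theorem 1, let $\Delta_n$ be the supremum of*

$$\Big|P_n\big[\{Y-h(A^TX)\}^2-\{Y-f(X)\}^2\big]-\|f(X)-h(A^TX)\|_Q^2\Big|$$

*over $d'\le\bar d$, $A^TA=I_{d'}$ and $h\in\mathcal H_{d'}$, where $P_n$ is the sample mean. Then $E\Delta_n\to0$ uniformly as $\delta\to0$.*

*Proof.* Let $w\in\{1,Y,|Y|\}$, and let $\ell$ be a bounded Lipschitz function. Symmetrization and the contraction principle [17, Theorem 4.12] give

$$E\sup_{\|v\|\le t}|(P_n-P)\,w\ell(v^TX)|\le C_{\ell,t}\{Ew^2(1+\|X\|^2)/n\}^{1/2}\le C_{\ell,t}\,\delta.\tag{A.3}$$

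By (A.1), it suffices to control $(P_n-P)\,wF(A^TX)$ for $(w,F)=(1,h^2)$ and $(Y,h)$.

The functions $F$ are uniformly bounded and equicontinuous. Given $b\ge1$, there is thus a finite family of trigonometric polynomials, bounded by a constant free of $b$, that approximates every $F$ within $1/b$ on the ball of radius $b$. At $A^TX$ the approximation error is at most

$$b^{-1}+C\sum_l\min(1,|a_l^TX|/b),$$

where the $a_l$ are the columns of $A$. Its product with $|w|$ has mean at most $C(b^{-1}+\delta)$. Applying (A.3) to the trigonometric terms and to this error bound yields $E\Delta_n\le C/b+C_b\delta$. Let $\delta\to0$ and then $b\to\infty$. □

Replacing $(B,g)$ by $(BO,g\circ O)$ changes neither $f$ nor the gap. We may therefore assume that (A.2) holds with $O=I_d$ whenever it holds. Put $\omega=1/(64K^3)$. By (C3) we can fix $R$ so that $Q(\|A^TX^\circ\|>R)\le\omega/4$.

**Lemma 4.** *There are $r,C>0$, depending only on $d,K,L,\gamma,\lambda$, such that the following holds when (A.2) holds and $\eta,\mu_0$ are small enough. We have $\|\psi\|\le C$. On $\{\|A^TX^\circ\|\le R\}$,*

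$$E_Q\{f(X)\psi|\mathcal R,X_I\}=G(V),\qquad V=A^T\xi+(B-A)^TX^*,$$

*where $G:\mathbb R^d\to\mathbb R^d$ is an $\mathcal R$-measurable map. Its derivative satisfies $\|DG\|\le C$ everywhere, and $\|DG(v)-I_d\|\le1/8$ for $\|v\|\le3r$.*

*Proof.* We have $B^TX=A^TX^\circ+B^T\xi'+V$. Given $\mathcal R$, the vector $V$ is a function of $X_I$, and $(\psi,\xi')$ is independent of $X_I$ by (C1). The identity therefore holds with

$$G(v)=E_Q\{\psi\,g(A^TX^\circ+B^T\xi'+v)|\mathcal R\}.$$

On the stated event and given $\mathcal R$, the vector $U$ has mean of norm at most $R$. By (5) and (C2), its covariance lies between $(4K^2)^{-1}I_d$ and $K^2I_d$. Consider all normal laws obeying these two bounds, and all $g\in\mathcal G$. By (3) and compactness, the mean of $\nabla g\nabla g^T$ under such a law is at least $2\lambda'I_d$, for a constant $\lambda'>0$. The central limit theorem, applied along subsequences as in Lemma 2, and (A.2) now give $J\ge\lambda'I_d$ for small $\eta,\mu_0$. This bounds $\psi$ and $DG$.

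Finally,

$$DG(v)-I_d=J^{-1}E_Q\big[\nabla h(U)\{\nabla g(U+(B-A)^T\xi'+v)-\nabla h(U)\}^T\big|\mathcal R\big].$$

By (2), (A.2) and $Q(\|U\|>1/\eta\,|\mathcal R)\le C\eta$, its norm is at most $C(\|v\|^\gamma+\eta^\gamma)$. Choose $r$ with $C(3r)^\gamma\le1/16$, and take $\eta$ small. □

Fix $\theta\le1/4$ with $K^2\theta/r^2\le\omega/4$. Chebyshev's inequality then gives

$$Q(\Omega_0^c)\le\omega/2.\tag{A.4}$$

Suppose that $\mathcal F=\mathcal R\vee\sigma(Z)$, where $Z$ takes countably many values. Let $H(\mathcal F)$ be the conditional entropy of $Z$ given $\mathcal R$ under $Q$.

**Lemma 5.** *Let $\Omega\in\mathcal F$ satisfy $Q(\Omega^c)\le\omega$, and let $\Gamma$ be the covariance of $(\xi-E_Q\{\xi|\mathcal F\})1_\Omega$. On the coordinates of $I$, $\Gamma$ has at most $8K^3H(\mathcal F)$ eigenvalues below $1/(4K)$.*

*Proof.* Put $\bar\xi=E_Q\{\xi|\mathcal F\}$. Hoeffding's lemma gives $E_Q\{e^{v^T\xi}|\mathcal R\}\le e^{K^2\|v\|^2/2}$. On a cell $\{Z=z\}$ of conditional probability $\pi_z$, Jensen's inequality gives $e^{v^T\bar\xi}\le e^{K^2\|v\|^2/2}/\pi_z$. Optimizing over $v$ yields $\|\bar\xi\|^2\le2K^2\log(1/\pi_z)$. Hence

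$$\mathrm{tr}\,E_Q\{\bar\xi\bar\xi^T\}\le2K^2H(\mathcal F).$$

For a unit vector $v$ supported on $I$, we have $E_Q(v^T\xi)^2\ge1/K$ and $E_Q(v^T\xi)^4\le16K$. Thus

$$v^T\Gamma v\ge K^{-1}-4\sqrt{K\omega}-E_Q(v^T\bar\xi)^2=(2K)^{-1}-E_Q(v^T\bar\xi)^2.$$

Each of the orthonormal eigenvectors in question therefore contributes at least $1/(4K)$ to the trace. □

**Proof of Proposition 1.** We first prove a deterministic statement, which is also used for Theorem 1. Assume (A.2), and put $M_k=E_Q\{W_kf(X)\psi^T\}$. Suppose that the recursion (7) is run with matrices satisfying

$$\|\widehat M_k-M_k\|_F\le\epsilon_k/8\tag{A.5}$$

for every piece and every stage at which an update is made. We claim that, if $\epsilon_0$ is small and $\eta\le\epsilon_0/2$, then for every piece and stage,

$$\|B^T\tilde\xi_k\|_Q\le\epsilon_k,\qquad H(\mathcal F_k)\le C_1\log(1/\epsilon_k),\qquad Q(\Omega_k^c)\le\omega.\tag{A.6}$$

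In this induction the constants do not depend on $k,\epsilon_0,\eta,\mu_0$. We may thus choose $\epsilon_0$ first, then $\eta$, then $\zeta$ from Lemma 2, and finally $\mu_0\le\zeta$.

The number of pieces is bounded, and $\|B^T\tilde\xi_k\|_Q^2=\mathrm{tr}(B^T\Gamma_kB)$. By Lemma 5 and the definition of $\mathcal L_k$, (A.6) therefore implies

$$\dim\mathcal L_k\le C\log(1/\epsilon_k),\qquad\|B-P_{\mathcal L_k}B\|_F\le C\epsilon_k.\tag{A.7}$$

We will use the fact that a $\mathbb Z^d$-valued variable with second moment at most $\sigma^2$ has entropy at most $C\log(2+\sigma)$. This follows by comparison with the law proportional to $\exp\{-\|z\|/(1+\sigma)\}$.

*The initial stage.* Using $[A^T\xi]_0$ to predict $B^T\xi$ gives $\|B^T\tilde\xi_0\|_Q\le K\eta+\epsilon_0/8$. This is at most $\epsilon_0$ once we also require $\eta\le\epsilon_0/(2K)$. The other two parts of (A.6) follow from the entropy bound just stated and from (A.4).

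Now assume (A.6) up to stage $k$.

*Localization.* Put $B^{(0)}=A$ and $B^{(j+1)}=P_{\mathcal L_j}B$. By (A.2) and (A.7), $\|B-B^{(j)}\|_F\le C\epsilon_j$ for $j\le k$. The columns of $B^{(j+1)}-B^{(j)}$ lie in $\mathcal L_{j-1}+\mathcal L_j$. Hence, on $\Omega_k$, the trimming in (7) gives

$$\|(B^{(k)}-A)^TX^*\|\le C\sum_{j<k}\epsilon_j^{1/2}\le r$$

for small $\epsilon_0$. It follows that $\|V\|\le2r+\|(B-B^{(k)})^TX^*\|$ on $\Omega_k$. Since $X^*=E_Q\{X|\mathcal R,X_I\}$, it inherits the moment bound in (C3). Using $(t-r)_+\le t^2/r$, we obtain

$$\big\|(\|V\|-3r)_+1_{\Omega_k}\big\|_Q\le C\epsilon_k^2.\tag{A.8}$$

*Contraction.* Let $\pi$ be the metric projection onto the ball of radius $3r$, and let $\Phi(v)=G(\pi v)-\pi v$. By Lemma 4, on $\Omega_k$ the map $\Phi$ is $\mathcal R$-measurable and $1/8$-Lipschitz, and

$$G(V)=V+\Phi(V)+e,\qquad\|e\|\le C(\|V\|-3r)_+.$$

The vector $W_k$ is measurable with respect to $\mathcal R$ and $X_I$, and vanishes off $\Omega_k$. Thus $M_k=E_Q\{W_kG(V)^T\}$.

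We have $E_Q\{W_k|\mathcal F_k\}=0$, and $E_Q\{W_kW_k^T\}$ is a projection. Bessel's inequality therefore gives, for every square integrable vector $F$,

$$\|E_Q\{W_kF^T\}\|_F\le\|(F-E_Q\{F|\mathcal F_k\})1_{\Omega_k}\|_Q.\tag{A.9}$$

The difference $V-B^T\xi=(B-A)^TX^\circ$ is $\mathcal R$-measurable. Hence the within-stratum residual of $V$ on $\Omega_k$ is $B^T\tilde\xi_k$, and $E_Q\{W_kV^T\}=\Gamma_k^{1/2}B$. Apply (A.9) to $\Phi(V)$ and to $e$. With (A.8), this gives

$$\|M_k-\Gamma_k^{1/2}B\|_F\le\epsilon_k/8+C\epsilon_k^2\le\epsilon_k/4.$$

Since $\Gamma_k^{1/2}W_k=\tilde\xi_k$ almost surely, (A.5) yields

$$\|\widehat M_k^TW_k-B^T\tilde\xi_k\|_Q\le3\epsilon_k/8.\tag{A.10}$$

The variable $B^TE_Q\{\xi|\mathcal F_k\}+[\widehat M_k^TW_k]_k$ is $\mathcal F_{k+1}$-measurable. On $\Omega_{k+1}\subset\Omega_k$, it predicts $B^T\xi$ with $L^2(Q)$ error at most $3\epsilon_k/8+\epsilon_k/8=\epsilon_{k+1}$. The conditional mean does at least as well, which proves the first part of (A.6) at stage $k+1$.

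*Entropy and trimmed mass.* By (A.10), $\|\widehat M_k^TW_k\|_Q\le2\epsilon_k$. In units of the grid, its rounded value has bounded second moment. Thus $H(\mathcal F_{k+1})\le H(\mathcal F_k)+C$, which preserves the second part of (A.6) if $C_1$ is large. By Markov's inequality, (C3), (A.4) and (A.7),

$$Q(\Omega_{k+1}^c)\le\omega/2+C\sum_{j\le k}\epsilon_j\log(1/\epsilon_j)\le\omega$$

for small $\epsilon_0$. This completes the induction.

To prove the proposition, we may assume that $f$ has an admissible representation. Take one of them as $(A,h)$, and run the recursion for all $k$ with $\widehat M_k=M_k$. The subspaces $\mathcal L_k$ depend only on $f,Q,A,h$ and the choices in Step 2. By Lemma 2, every admissible representation $(B,g)$ satisfies (A.2) after rotation, so (A.7) holds for all of them. With $\epsilon_0$ now fixed, this reads

$$\dim\mathcal L_k\le C_2(k+1),\qquad\mathrm{gap}(B,\mathcal L_k)\le C2^{-k}.\tag{A.11}$$

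Take $k=\lfloor q/C_2\rfloor-1$. If $q<C_2$ the claim is trivial, because the gap is at most one. □

**Proof of Theorem 1.** Since the gap is at most one, we may assume that $\delta$ is below any given constant. The initial fit satisfies $\|f(X)-h(A^TX)\|_Q^2\le\Delta_{\lfloor n/2\rfloor}$. By Lemmas 2 and 3, (A.2) holds with probability at least $1-\alpha/2$. We work on this event and verify (A.5).

Fix a piece and a stage, and condition on the observations used earlier. Let $E_k=\{\|W_k\|^2\le n\}$. Since $E_Q\|W_k\|^2\le p$, we have $Q(E_k^c)\le\delta^2$. There are three sources of error in (6).

First, $f\psi$ is bounded, so by (A.9) the truncation changes $M_k$ by at most $C\delta$.

Second, $\|v^TW_k\|_Q\le1$ for every unit vector $v$. By (A.1), replacing $Q$ by $P_X$ changes each of the $d$ columns of the truncated mean by at most $C\delta$.

Third, (A.1) gives

$$E_P\{\|W_k\|^21_{E_k}\}\le p+\sqrt M\,\delta\sqrt{np}\le Cp.$$

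As $E\{Y^2|X\}$ and $\psi$ are bounded, the total variance of $\widehat M_k$ is at most $Cp/n_k$.

Together these bounds give $E\|\widehat M_k-M_k\|_F^2\le C(\kappa-k)^2\delta^2$. Also $\epsilon_k\ge2^{\kappa-k}C_0\delta$. By Markov's inequality, the probability that (A.5) fails for some piece and stage is at most

$$CC_0^{-2}\sum_{j\ge1}j^24^{-j},$$

which is at most $\alpha/2$ for large $C_0$.

Hence (A.11) holds for all $k\le\kappa$ with probability at least $1-\alpha$. For $q\ge C_2$, the stage that defines $\widehat{\mathcal S}_q$ is then at least $\min\{\kappa,\lfloor q/C_2\rfloor-1\}$. Since $2^{-\kappa}\le2C_0\delta/\epsilon_0$, (8) follows. □

**Proof of Corollary 1.** Again we may assume that $\delta$ is small. From half of the sample, estimate the law of each $X_j$ given the preceding $\min(K,j-1)$ factors, adding one to every count. Let $Q$ be the resulting chain.

For a binomial count $N_i$ with parameters $N$ and $\pi_i$, we have $E(N_i+1)^{-1}\le\{(N+1)\pi_i\}^{-1}$. So for a history observed $N$ times, the $\chi^2$ divergence of the true transition law from its estimate has mean at most $(K-1)/(N+1)$. Every history has probability at least $K^{-K}$. The sum $\Xi$ of these divergences over all factors and histories therefore has mean at most $Cp/n$. With probability at least $1-\alpha/2$, it satisfies $\Xi\le C_\alpha\delta^2$.

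Summing out the factors from the last to the first gives $1+\chi^2(P_X\|Q)\le e^\Xi$. This is the divergence condition of Theorem 1.

For small $\delta$, all transition probabilities of $Q$ are at least $1/(2K)$. Hence (C1) holds for a graph of degree at most $2K$. Given all other factors, each value of $X_j$ has probability at least $(2K)^{-K-1}$, so (C2) holds with a larger constant.

The lower bound on the transitions also makes the chain forget its past at a geometric rate $\varrho<1$. The $j$th Doob martingale increment of $v^TX$ is thus bounded by $C\sum_{l\ge j}\varrho^{l-j}\|v_l\|$. The squares of these bounds sum to at most $C\|v\|^2$, and Azuma's inequality gives (C3) after centering at $E_QX$.

By (A.1), this centering translates the link by $O(\delta)$. The translated link satisfies (2), and satisfies (3) with $\lambda/2$. Apply Theorem 1 to the other half of the sample. □

**Proof of Proposition 2.** We have $\mathrm{RSS}(d)\le P_n\{Y-f(X)\}^2$. For $d'<d$, Lemma 2 and $\mu_0\le\zeta$ give $\mathrm{RSS}(d')-\mathrm{RSS}(d)\ge\zeta-\Delta_n$. For $d'>d$, the difference is at least $-\Delta_n$. If $0<\tau<\zeta/d$, the claim follows from Lemma 3. □

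**Proof of Theorem 2.** The upper bound is Theorem 1 with $Q=P_X$.

For the lower bounds, let $b=\lceil\mu^{-2}\rceil$ and $t=b^{-1/2}$, so that $\mu/\sqrt2\le t\le\mu$. Let $\beta_1,\dots,\beta_d$ have disjoint supports among the last $db$ coordinates, each with $b$ entries equal to $t$. The first $p'=p-db\ge p/2$ coordinates are free.

Let $z$ be supported on the free coordinates, with $\|z\|_\infty\le t$ and $\|z\|\le1$. Put

$$\nu_z=(1+\|z\|^2)^{1/2},\qquad B(z)=\big((\beta_1+z)/\nu_z,\beta_2,\dots,\beta_d\big).$$

Then $B(z)\in\mathcal B_d(\mu)$, and

$$\mathrm{gap}(B(z),\mathcal S)\ge\mathrm{dist}(\beta_1+z,\mathcal S)/\sqrt2.\tag{A.12}$$

*The term $\sqrt{p/n}$.* Use the link $g_0$ and $z=\epsilon w$, where $\epsilon=c_0\delta$ and $w$ is uniform on $\{\pm p'^{-1/2}\}^{p'}$. Let $\mathbb P$ be the joint law of $w$ and the sample. Let $\mathbb P_0$ be the law under which the sample is generated from $B(0)$, independently of $w$. Then $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le nL^2\epsilon^2/2=c_0^2L^2p/2$.

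Let $E$ be the event $\mathrm{gap}(B(z),\widehat{\mathcal S})\le\epsilon/4$. By (A.12), on $E$ the projection of $w$ onto $\widehat{\mathcal S}+\mathcal S(\beta_1)$ has squared norm at least $7/8$. Under $\mathbb P_0$ and given the sample, this squared norm has mean at most $(q+1)/p'\le1/2$. The Hanson–Wright inequality [24, Theorem 6.2.1] gives $\mathbb P_0(E)\le2e^{-cp}$. By data processing,

$$\mathbb P(E)\log\{1/\mathbb P_0(E)\}\le\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2.$$

Since $\mu$ is small, $p$ is large. Thus $\mathbb P(E)\le1/2$ for small $c_0$, and $\rho^*(q)\ge c_0\delta/4$.

*A counting argument.* Put $l=4q$, and let $e_j$ be the coordinate vectors. Suppose that the $2l$ matrices $B(z_0\pm\epsilon e_j)$, $j\le l$, all represent one regression function with admissible links. They then generate the same data.

If $\dim\mathcal S\le q$, then $\sum_{j\le l}\|P_{\mathcal S}e_j\|^2\le q$. So at least half of the $e_j$ are at distance at least $1/\sqrt2$ from $\mathcal S$. For each such $j$, the triangle inequality and (A.12) show that one of the two signs has gap at least $\epsilon/2$. Hence, for every estimator, one of the $2l$ matrices has gap at least $\epsilon/2$ with probability at least $1/4$. This gives $\rho^*(q)\ge\epsilon/2$.

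We obtain such a family from links of the form

$$g_z(u)=g_0(\varsigma_z(\nu_zu_1),u_2,\dots,u_d),\qquad\varsigma_z\big((\beta_1+z)^Tx\big)=(\beta_1+z_0)^Tx\quad\text{for all }x\in\{-1,1\}^p.\tag{A.13}$$

For these links, $g_z(B(z)^Tx)$ does not depend on $z$.

*The exponential term in (i) and (ii).* For (i), take $s=2$. Let $z_0=t\sum_{j\le l}2^{-j}e_j$. Distinct values of $(\beta_1^Tx,x_1,\dots,x_l)$ give values of $(\beta_1+z_0)^Tx$ that are at least $\Delta=2^{1-l}t$ apart.

Put $\epsilon=c_0\Delta^s$. Passing to $z=z_0\pm\epsilon e_j$ moves each of these values by $\epsilon$, in a direction determined by the value. Adding disjoint smooth bumps of width $\Delta/4$ to the identity gives a map $\varsigma_z$ that satisfies (A.13), with

$$\|\varsigma_z-\mathrm{id}\|_{C^s}\le C\epsilon\Delta^{-s}=Cc_0.$$

Also $1\le\nu_z\le1+\mu^2$. Since $g_0$ is smooth and compactly supported, $g_z$ is as close to $g_0$ in $C^s$ as we wish when $c_0$ and $\mu$ are small. It is therefore admissible, and $\rho^*(q)\ge c\mu^s2^{-4sq}$.

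*Part (iii).* Take $z_0=0$ and $\epsilon=c_0t$. The values of $\beta_1^Tx$ lie in $t(b+2\mathbb Z)$. Choose a smooth $\varsigma$ with $0\le\varsigma'\le3$ that equals $a$ on $[a-\epsilon,a+\epsilon]$ for every point $a$ of this set, and is the identity at distance at least $2\epsilon$ from the set. It satisfies (A.13) for all $z=\pm\epsilon e_j$.

We have $|g_z|\le L$ and $\|\nabla g_z\|\le3\nu_zL/4\le L$. The set where $\varsigma$ differs from the identity has normal measure $O(c_0)$. So $\nabla g_z$ is close to $\nabla g_0$ in $L^2$ of the normal law, and (3) holds for small $c_0$ and $\mu$. Hence $\rho^*(q)\ge c\mu$. □

**Proof of Theorem 3.** The procedure is invariant under translation of the predictors, so assume $EX=0$. We use two standard facts [24, Chapter 4]. A sub-Gaussian vector in at most $p$ dimensions has squared norm at most $C(p+t)$ with probability at least $1-e^{-t}$. Also, $n^{-1}\sum_ix_ix_i^T\ge(2K)^{-1}I$ with any prescribed probability below one when $n/p$ is large. The constants below are chosen so that all bounds hold together with probability at least $1-\alpha$.

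*The gap.* Let $\mathbf f$ and $\boldsymbol\varepsilon$ be the vectors of regression values and errors. Given the predictors, a slicing is determined by the signs of $2Dn$ affine functions of $a$. There are thus at most $(Cn/p)^{2p}$ slicings, and a union bound gives

$$\sup_a\|H_a\boldsymbol\varepsilon\|^2\le Cp\log(n/p).$$

Put $u_i=\beta^T(x_i-\bar x)$. Since $D\delta\ge1/\delta$ and $(|u|-1/\delta)_+\le\delta u^2$, Markov's inequality gives

$$\|\widetilde X_\beta\beta\|^2\le\sum_i(\delta+\delta u_i^2)^2\le Cp.$$

The link is $L$-Lipschitz, so $\|H_\beta\mathbf f\|^2\le Cp$. By the definition of $\hat a$, it follows that $\|H_{\hat a}\mathbf f\|^2\le Cp\log(n/p)$.

Within any slice, the covariance of $g(\beta^Tx_i)$ and $\beta^Tx_i$ is at least $1/L$ times the variance of $\beta^Tx_i$. Hence

$$L^{-1}\|\widetilde X_{\hat a}\beta\|^2\le\mathbf f^T\widetilde X_{\hat a}\beta\le\|H_{\hat a}\mathbf f\|\,\|\widetilde X_{\hat a}\beta\|.$$

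Therefore $\mathrm{gap}(\beta,\widehat{\mathcal S})^2\le4Kn^{-1}\|\widetilde X_{\hat a}\beta\|^2\le Cp\log(n/p)/n$.

*The dimension.* A union bound over all nonempty subsets $S$ of the sample gives

$$|S|\,\|\bar x_S\|^2\le C\{p+|S|\log(en/|S|)\},$$

where $\bar x_S$ is the mean over $S$. There are at most $2D+1$ slices. So the matrix $\Psi=\sum_S(|S|/n)\bar x_S\bar x_S^T$, summed over the slices of $\hat a$, has trace at most $C\log(n/p)$. Finally,

$$n^{-1}\widetilde X_{\hat a}^T\widetilde X_{\hat a}\ge(2K)^{-1}I-\Psi.$$

As in Lemma 5, at most $4K\,\mathrm{tr}\,\Psi$ eigenvalues lie below $1/(4K)$. □
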